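\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newcommand{\ve}{\boldsymbol}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sg}{\mathrm{Sg}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\m}{\mathsf m}
\newcommand{\M}{\mathsf M}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Sparse integer factorizations]{Sparse Integer Factorizations of Completely Positive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study factorizations $Q=BB^T$ of an $n\times n$ matrix in which $B$ is nonnegative, integral, and has as few columns as possible. For $n\le 2$, eleven columns are known to suffice. We show that no such bound exists for any $n\ge 3$. For matrices with entries at most $U$, the worst case has order $n^2\log(1+U/n)$, and it is asymptotic to $\frac34n^2\log_2(U/n)$ when $n$ and $U/n$ tend to infinity. Deciding whether a factorization exists is NP-complete for every fixed $n\ge 8$, and for every fixed $n\ge3$ under randomized reductions. The proofs use real quadratic units, sum-distinct sets, quadratic congruences and Eisenstein primes.
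\end{abstract}

\maketitle

\section{Introduction}

Let $Q$ be a symmetric integer $n\times n$ matrix. This paper concerns the linear Diophantine system
\begin{equation}\label{eq:main}
\sum_{\ve v\in\Z^n_{\ge0}\setminus\{\ve 0\}}\lambda_{\ve v}\,\ve v\ve v^T=Q,\qquad \lambda_{\ve v}\in\Z_{\ge0},
\end{equation}
which has $d=\binom{n+1}{2}$ equations and infinitely many unknowns. A solution amounts to a \emph{factorization} $Q=BB^T$, where $B$ has $\lambda_{\ve v}$ columns equal to $\ve v$. Thus all our factorizations have nonzero, nonnegative, integer columns, and we disregard the order of the columns.

Throughout, $\log$ is the logarithm to base two and $\|Q\|_\infty$ is the largest absolute value of an entry of $Q$. Let $X_n$ be the set of the matrices $\ve v\ve v^T$ in \eqref{eq:main}, and let $\sg(X_n)$ be the semigroup they generate. For $Q\in\sg(X_n)$ put
\[
\m_0(Q)=\min\|\ve\lambda\|_0,\qquad \m_1(Q)=\min\|\ve\lambda\|_1,
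\]
where $\ve\lambda$ runs over the solutions of \eqref{eq:main} and $\|\ve\lambda\|_0=|\supp(\ve\lambda)|$. The number $\m_1(Q)$ is the \emph{integer cp-rank} of $Q$. Lagrange's four-square theorem gives $\m_0(Q)\le\m_1(Q)\le4\m_0(Q)$. For a positive integer $U$ and $i=0,1$, we want to estimate
\[
\M_i(n,U)=\max\{\m_i(Q): Q\in\sg(X_n),\ \|Q\|_\infty\le U\}.
\]

Eisenbrand and Shmonin \cite{ES} proved two kinds of sparsity bounds for semigroups in $\Z^d$. The first applies to any finite set of generators and is logarithmic in their size. Its refinement by Aliev, De Loera, Oertel and O'Neill \cite[Theorem~1]{ADOO}, which is our starting point, gives
\begin{equation}\label{eq:ADOO}
\M_0(n,U)\le 2d\log(2\sqrt d\,U).
\end{equation}
The second is the bound $2^d$, independent of any size, which holds when the generators are the integer points of a convex set. For the integer points of a polytope in fixed dimension, Goemans and Rothvoss \cite{GR} also showed that membership in the semigroup can be tested in polynomial time.

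The known results on rank-one generators suggest that $X_n$ might behave like a convex set in this respect. If $B$ may have nonnegative real entries, then $Q$ is called \emph{completely positive}. Here $d$ columns suffice by Carath\'eodory's theorem, and this is asymptotically sharp \cite{BSU}. If $B$ may have integer entries of either sign, we obtain Mordell's problem on sums of squares of linear forms, and the number of columns needed is again bounded in terms of $n$ \cite{Icaza,BCIL}. For \eqref{eq:main} itself, see the survey \cite{BSM}. Laffey and \v Smigoc \cite{LS1,LS2} proved that every nonnegative positive semidefinite integer $2\times2$ matrix has a factorization with at most $11$ columns. To our knowledge, it was not known for any $n\ge3$ whether the integer cp-rank is bounded. The nonsymmetric analogue, the nonnegative integer rank, is unbounded on matrices of rank two (see \cite{GW}), but there the order of the matrix has to grow.

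\subsection{Our contributions}

We address three questions. The first two are the counterparts, for the infinite set $X_n$, of those studied in \cite{ADOO}.

\begin{enumerate}
\item How many columns can a factorization require?

Order three is already quite different from order two.

\begin{thm}\label{t:three}
For every $h\ge0$ there is a matrix $Q_h\in\sg(X_3)$ with $\|Q_h\|_\infty\le2\cdot121^h$ that has exactly one factorization, and this factorization has $h+1$ distinct columns. In particular, the integer cp-rank is unbounded in every order $n\ge3$.
\end{thm}

Our main result gives the order of growth for all values of the parameters, together with the asymptotic constants.

\begin{thm}\label{t:main}
\leavevmode
\begin{enumerate}[(i)]
\item There is an absolute constant $c_0>0$ such that, for all $n\ge3$ and $U\ge1$,
\[
c_0\,n^2\log(1+U/n)\le\M_0(n,U)\le\M_1(n,U)\le9n^2\log(1+U/n).
\]
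\item As $\min\{n,U/n\}\to\infty$,
\[
\M_0(n,U)\sim\tfrac12n^2\log(U/n),\qquad \M_1(n,U)\sim\tfrac34n^2\log(U/n).
\]
\end{enumerate}
\end{thm}

So for $U\ge n^2$ the general bound \eqref{eq:ADOO} has the right order of magnitude, in spite of the special form of the generators. These two theorems are the subject of Section~\ref{s:bounds}.

\item What happens to $\m_0(kQ)$ as $k\to\infty$?

Dilation removes the dependence on $Q$, but the resulting bound is exponential in $n$. The proof is in Section~\ref{s:dilation}.

\begin{thm}\label{t:dilation}
For every $n\ge3$,
\[
3^{\lfloor n/3\rfloor}\le\sup_{Q\in\sg(X_n)}\ \limsup_{k\to\infty}\ \m_0(kQ)\le d\binom{n}{\lfloor n/2\rfloor}+d .
\]
\end{thm}

\item Can \eqref{eq:main} be solved efficiently when $n$ is fixed?

For $n\le2$ feasibility is easy to test by \cite{LS1}. In Section~\ref{s:hard} we prove the following, where the entries of $Q$ are written in binary.

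\begin{thm}\label{t:hard}
Deciding whether $Q\in\sg(X_n)$ is in NP. This problem is
\begin{enumerate}[(i)]
\item NP-complete for every fixed $n\ge8$, and
\item NP-hard under zero-error randomized polynomial-time reductions for every fixed $n\ge3$.
\end{enumerate}
\end{thm}
\end{enumerate}

\section{Bounds for the integer cp-rank through quadratic units}\label{s:bounds}

One observation is used throughout. If $f$ is a quadratic form, then the sum of $f(\ve w)$ over the columns $\ve w$ of a factorization of $Q$ depends only on $Q$. Hence, if $f\ge0$ on the nonnegative orthant and this sum is zero, then $f$ vanishes on every column of every factorization. Two cases matter most.
\begin{itemize}
\item[(A)] Every column lies in the column space of $Q$. So a homogeneous linear equation that holds for the columns of one factorization holds for those of all the others.
\item[(B)] If $Q_{pq}=0$, then $w_pw_q=0$ for every column $\ve w$.
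\end{itemize}
In particular, padding $Q$ with zero rows and columns does not change its factorizations.

\subsection{Long unique factorizations in order three}

Fix integers $a\ge3$ and $h\ge0$. Let $u_0=0$, $u_1=1$ and $u_{i+1}=au_i-u_{i-1}$, and put
\begin{equation}\label{eq:vi}
\ve v_i=(u_i,\ u_{h-i},\ u_{i+1})^T,\qquad 0\le i\le h.
\end{equation}
Induction gives $(a-1)u_i\le u_{i+1}\le a^i$. Let $\varepsilon$ be the larger root of $\varepsilon+\varepsilon^{-1}=a$. It is a quadratic unit with $a-1<\varepsilon<a$. From $u_i=(\varepsilon^i-\varepsilon^{-i})/(\varepsilon-\varepsilon^{-1})$ we get
\begin{equation}\label{eq:ids}
u_hu_{i+1}-u_{h+1}u_i=u_{h-i},\qquad u_{i+1}^2-u_iu_{i+2}=1,\qquad u_{i+1}-u_i\varepsilon^{-1}=\varepsilon^i .
\end{equation}

The next lemma is the key to our lower bounds. It is essential that its condition on $a$ does not involve $h$.

\begin{lemma}\label{l:rigid}
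Let $c$ be a positive integer and let $a\ge10c+1$. In any factorization of $c\sum_{i=0}^h\ve v_i\ve v_i^T$, every column has the form $\mu\ve v_i$ with $\mu\in\Z_{>0}$, and for each $i$ the corresponding numbers $\mu^2$ add up to $c$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:rigid}]
By (A) and the first identity in \eqref{eq:ids}, every column $(x,y,z)^T$ satisfies $y=u_hz-u_{h+1}x$. Being nonnegative, it lies in the cone spanned by $\ve v_0$ and $\ve v_h$. By the second identity, the $\ve v_i$ subdivide this cone, and any two consecutive ones form a basis of the integer points of the plane. So a column is either $\mu\ve v_i$ or $\mu\ve v_i+\nu\ve v_{i+1}$, with $\mu,\nu\in\Z_{>0}$. We call it \emph{pure at $i$} or \emph{mixed at $i$}, respectively.

To each column we attach the algebraic integer $\alpha=z-x\varepsilon^{-1}$ and its conjugate $\bar\alpha=z-x\varepsilon$. A pure column has $\alpha=\mu\varepsilon^i$ and $\alpha\bar\alpha=\mu^2$. A mixed column has $\alpha=\varepsilon^i(\mu+\nu\varepsilon)$, so $\varepsilon^{2i}\le\alpha/\bar\alpha\le\varepsilon^{2i+2}$, and
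\begin{equation}\label{eq:mixed}
\alpha\bar\alpha=\mu^2+a\mu\nu+\nu^2>\varepsilon,\qquad \alpha^2\le\varepsilon^{2i+2}\alpha\bar\alpha,\qquad\bar\alpha^2\le\varepsilon^{-2i}\alpha\bar\alpha .
\end{equation}
Define
\[
\delta_i=\sum_{\text{pure at }i}\mu^2-c,\qquad e_i=\sum_{\text{mixed at }i}\alpha\bar\alpha,\qquad D=\sum_{i=0}^h\max\{-\delta_i,0\},
\]
with $e_{-1}=e_h=0$. Summing the quadratic form $\alpha\bar\alpha$ over the columns gives $\sum\delta_i+\sum e_i=0$. Therefore
\begin{equation}\label{eq:budget}
\sum e_i\le D\qquad\text{and}\qquad\sum|\delta_i|+\sum e_i=2D,
\end{equation}
and it is enough to prove that $D=0$.

For $-1\le i\le h$ consider
\[
\tau_i=\sum_{j\le i}\delta_j\varepsilon^{2j}+\sum_{j<i}\ \sum_{\text{mixed at }j}\alpha^2\ \in\Z[\varepsilon].
\]
We have $\tau_{-1}=0$, and summing the form $\alpha^2$ over the columns gives $\tau_h=0$. Call $i$ \emph{bad} if $e_i>0$ or $\tau_i\ne0$. By \eqref{eq:mixed} and \eqref{eq:budget}, at most $D/\varepsilon$ indices have $e_i>0$.

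Now suppose that $e_i=0$ and $\tau_i\neq0$. We estimate $\tau_i$ from its definition, and $\bar\tau_i$ from the relation $-\bar\tau_i=\bar\tau_h-\bar\tau_i$. By \eqref{eq:mixed},
\begin{align*}
\varepsilon^{-2i}|\tau_i|&\le A_i:=\sum_{j\le i}(|\delta_j|+e_{j-1})\,\varepsilon^{-2(i-j)},\\
\varepsilon^{2i+2}|\bar\tau_i|&\le A_i':=\sum_{j>i}(|\delta_j|+e_j)\,\varepsilon^{-2(j-i-1)}.
\end{align*}
As $\tau_i\bar\tau_i$ is a nonzero rational integer, we get $A_iA_i'\ge\varepsilon^2$, and hence $A_i+A_i'\ge2\varepsilon$. On the other hand, \eqref{eq:budget} shows that
\[
\sum_i(A_i+A_i')\le\frac{4D}{1-\varepsilon^{-2}}\le8D.
\]
So there are at most $4D/\varepsilon$ such indices, and at most $5D/\varepsilon$ bad indices altogether.

If neither $i-1$ nor $i$ is bad, then $\delta_i\varepsilon^{2i}=\tau_i-\tau_{i-1}=0$. Thus at most $10D/\varepsilon$ of the $\delta_i$ are nonzero. Since $\delta_i\ge-c$, we obtain $D\le10cD/\varepsilon$. But $\varepsilon>a-1\ge10c$, so $D=0$.
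\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:three}]
Take $a=11$ and $Q_h=\sum_{i=0}^h\ve v_i\ve v_i^T$. The factorization is unique by Lemma~\ref{l:rigid} with $c=1$, and $\|Q_h\|_\infty\le\sum_{i\le h}a^{2i}\le2a^{2h}$.
\end{proof}

\begin{remark}
The matrices $Q_h$ are singular, but this is not the cause of the phenomenon. For $h\ge2$ the matrix $Q_h+\ve e_2\ve e_2^T$ is positive definite and has positive entries. Let $\ell=y-u_hz+u_{h+1}x$. The columns of any factorization of this matrix satisfy $\sum\ell(\ve w)^2=1$ and $\sum\ell(\ve w)\ve w=\ve e_2$. So one column equals $\ve e_2$, and the integer cp-rank is $h+2$.
\end{remark}

\subsection{Large order and superincreasing sequences}

Eisenbrand and Shmonin \cite{ES} force a large support by prescribing both a sum of powers of two and the number of its terms. We place an example of this kind in almost every entry of $Q$. Lemma~\ref{l:rigid} lets us dictate the available terms with few additional coordinates.

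\begin{lemma}\label{l:big}
Let $\beta\in\{2,4\}$, and let $s\ge2$, $r,b\ge1$, $h\ge0$ and $a$ be integers with
\[
a\ge30r^2+1,\qquad(a-1)^2\ge\beta^b,\qquad sr+3b\tbinom s2\le n .
\]
Then some $Q\in\sg(X_n)$ with $\|Q\|_\infty\le2a^{2h}\max\{3r^2,n\beta^b\}$ has exactly one factorization. It has $\binom s2r^2b(h+1)$ distinct columns, each occurring $\beta-1$ times.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:big}]
A \emph{type} is a tuple $\theta=(g,g',j)$ with $1\le g<g'\le s$ and $0\le j<b$. Among the $n$ coordinates choose pairwise disjoint sets: $G_1,\dots,G_s$, each of size $r$, and a triple $C_\theta$ for each type. Write $\beta^j=\xi_j\eta_j$, where $\xi_j\le\eta_j\le2\xi_j$ are powers of two.

For $\theta=(g,g',j)$, $0\le i\le h$, $p\in G_g$ and $q\in G_{g'}$, let $\ve w(\theta,i,p,q)$ be the vector that equals $\ve v_i$ on $C_\theta$, has entries $\xi_ju_{i+1}$ at $p$ and $\eta_ju_{i+1}$ at $q$, and vanishes elsewhere. Put
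\[
Q=(\beta-1)\sum_{\theta,i,p,q}\ve w(\theta,i,p,q)\,\ve w(\theta,i,p,q)^T .
\]

Let $\ve w$ be a column of an arbitrary factorization of $Q$, and let $z_\theta$ denote its third coordinate in $C_\theta$. By (B), its support meets at most one triple $C_\theta$ and contains at most one element of each $G_g$. By (A), it vanishes on the unused coordinates, and for each $g$ we have
\begin{equation}\label{eq:link}
\sum_{p\in G_g}w_p=\sum_{\theta=(g,g',j)}\xi_jz_\theta+\sum_{\theta=(g',g,j)}\eta_jz_\theta .
\end{equation}
Since $\ve w\ne\ve0$, its support therefore meets exactly one triple. The principal submatrix of $Q$ on $C_\theta$ is $(\beta-1)r^2\sum_i\ve v_i\ve v_i^T$. Lemma~\ref{l:rigid} and \eqref{eq:link} now show that $\ve w=\mu\,\ve w(\theta,i,p,q)$ for some $\mu\in\Z_{>0}$ and some $\theta,i,p,q$.

Fix $g<g'$. Let $N_{ij}(p,q)$ be the sum of the numbers $\mu^2$ over the columns proportional to $\ve w((g,g',j),i,p,q)$, and put $\gamma_{ij}=\beta^ju_{i+1}^2$. Lemma~\ref{l:rigid} and the entries $Q_{pq}$ give, respectively,
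\begin{align}
\sum_{p,q}N_{ij}(p,q)&=(\beta-1)r^2&&\text{for all }i,j,\label{eq:count}\\
\sum_{i,j}N_{ij}(p,q)\,\gamma_{ij}&=(\beta-1)\sum_{i,j}\gamma_{ij}&&\text{for all }p,q.\label{eq:value}
\end{align}
Order the pairs $(i,j)$ lexicographically. As $(a-1)^2\ge\beta^b$, each $\gamma_{ij}$ is at least $\beta$ times its predecessor. So the right side of \eqref{eq:value} is less than $\beta\gamma_{ij}$, where $(i,j)$ is the last pair. For this pair we get $N_{ij}(p,q)\le\beta-1$ for all $p,q$, and \eqref{eq:count} forces equality. We cancel this term from \eqref{eq:value} and repeat the argument. In the end all $N_{ij}(p,q)$ equal $\beta-1$. Since $\beta-1<4$, every $\mu$ equals $1$, and uniqueness follows.

The largest entry of $Q$ is on its diagonal. On $C_\theta$ the diagonal entries are at most $3r^2\cdot2a^{2h}$. On $G_g$ we use $\xi_j^2\le\eta_j^2\le2\beta^j$ to bound them by
\[
2sr(\beta-1)\sum_{i,j}\gamma_{ij}\le2n\beta^bu_{h+1}^2\le2n\beta^ba^{2h}.\qedhere
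\]
\end{proof}

\subsection{The upper bound and sum-distinct sets}

The matching upper bound combines two classical ideas: Gomory's irreducibility argument \cite{Gomory} and the second moment method of Erd\H os and Moser \cite{Erdos}. Related estimates for vertices of integer hulls appear in \cite{BJK,AAJO}.

\begin{lemma}\label{l:upper}
Let $Q\in\sg(X_n)$ and $\|Q\|_\infty\le nx$, where $x\ge1$. Then \eqref{eq:main} has a solution with
\[
\sum_{\ve v}\log(\lambda_{\ve v}+1)\le d\log x+\frac d2\log\log(2x)+4n^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:upper}]
For a solution $\ve\lambda$ put $t_{\ve v}=\lambda_{\ve v}\|\ve v\|_2^2$. Then $\sum t_{\ve v}=\operatorname{tr}Q\le n^2x$, so there are finitely many solutions. Let $\ve\lambda$ be a vertex of their convex hull. The map $\ve y\mapsto\sum y_{\ve v}\ve v\ve v^T$ is injective on the integer vectors with $\ve0\le\ve y\le\ve\lambda$. Indeed, if $\ve y$ and $\ve y'$ have the same image, then $\ve\lambda\pm(\ve y-\ve y')$ are both solutions.

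Let $\rho=x\log(2x)$, so that $1+\rho\le(2x)^2$. Since $\log(1+t)/t$ decreases in $t$,
\[
\sum_{t_{\ve v}>\rho}\log(\lambda_{\ve v}+1)\le n^2x\,\frac{\log(1+\rho)}{\rho}\le2n^2 .
\]

For each $\ve v$ with $t_{\ve v}\le\rho$ choose $y_{\ve v}\in\{0,\dots,\lambda_{\ve v}\}$ uniformly and independently, and let $Y=\sum y_{\ve v}\ve v\ve v^T$ be the sum over these $\ve v$. By injectivity, the entropy of $Y$ is $\sum_{t_{\ve v}\le\rho}\log(\lambda_{\ve v}+1)$. As $\operatorname{Var}y_{\ve v}\le\lambda_{\ve v}^2/4$, we have
\[
\sum_{p\le q}\operatorname{Var}Y_{pq}\le\frac14\sum_{t_{\ve v}\le\rho}t_{\ve v}^2\le\frac{\rho n^2x}{4}\le\frac d2x^2\log(2x).
\]
An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log\bigl(2\pi e(\sigma^2+\frac1{12})\bigr)$; see \cite[Chapter~8]{CT}. By subadditivity and concavity, the entropy of $Y$ is at most
\[
\frac d2\log\Bigl(2\pi e\bigl(\tfrac12x^2\log(2x)+\tfrac1{12}\bigr)\Bigr)\le\frac d2\log\bigl(16x^2\log(2x)\bigr).
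\]
Adding the two estimates and using $d\le n^2$ proves the lemma.
\end{proof}

We can now assemble the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $x=U/n$. We begin with the upper bounds. Every positive integer $\lambda$ is a sum of at most $\frac32\log(\lambda+1)$ squares: this is checked directly for $\lambda\le6$ and follows from Lagrange's theorem for $\lambda\ge7$. Hence every solution of \eqref{eq:main} satisfies
\[
\m_0(Q)\le\sum\log(\lambda_{\ve v}+1),\qquad\m_1(Q)\le\frac32\sum\log(\lambda_{\ve v}+1).
\]
For $x\ge1$, the upper bounds in (i) and (ii) now follow from Lemma~\ref{l:upper}, whose right side is at most $6n^2\log(1+x)$. For $x\le1$ we have $\m_1(Q)\le\operatorname{tr}Q\le n^2x\le n^2\log(1+x)$.

Next we prove the lower bounds in (ii). Let $\beta\in\{2,4\}$ and $L=\log_\beta x$, and choose
\[
h+1=\Bigl\lceil\frac{L}{n^{1/4}}\Bigr\rceil,\quad b=\Bigl\lfloor\frac L{h+1}\Bigr\rfloor-1,\quad s=\Bigl\lfloor\frac{\sqrt n}{b}\Bigr\rfloor,\quad r=\Bigl\lfloor\Bigl(1-\frac2b\Bigr)\frac ns\Bigr\rfloor .
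\]
Then $b\le n^{1/4}$. If $h=0$ then $b\ge L-2$, and if $h\ge1$ then $b\ge\frac12n^{1/4}-2$. So $b\to\infty$ and $s\to\infty$, and moreover $sr\sim n$ and $b(h+1)\sim L$. Since $3b\binom s2\le2n/b$, we have $sr+3b\binom s2\le n$. Once $n$ and $x$ are large, we also have $3r^2\le12b^2n\le n\beta^b$.

If $h=0$, let $a$ be any sufficiently large integer. If $h\ge1$, let $a=\lceil\beta^{b/2}\rceil+1$; for large $n$ this gives $a\ge30n^2+1$ and $a^2\le\beta^{b+1}$. In both cases Lemma~\ref{l:big} applies and produces a matrix with
\[
\|Q\|_\infty\le2n\beta^b\beta^{(b+1)h}\le n\beta^{(b+1)(h+1)}\le U.
\]
Its unique factorization has $(\frac12+o(1))n^2\log_\beta x$ distinct columns, each of multiplicity $\beta-1$. The choice $\beta=2$ gives the lower bound for $\M_0$, and $\beta=4$ gives the one for $\M_1$.

It remains to prove the lower bound in (i). By (ii), there is a constant $n_0\ge2$ such that it holds whenever $n,x\ge n_0$. If $n<n_0\le x$, then Theorem~\ref{t:three} gives $\M_0(n,U)\ge\log_{121}(U/2)\ge\log_{121}(1+x)$, which suffices.

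Finally let $x<n_0$. Take a bipartite graph with two parts of size $\lfloor n/2\rfloor$ that is regular of degree $\min\{U,\lfloor n/2\rfloor\}$. Let $Q$ be the sum of $(\ve e_p+\ve e_q)(\ve e_p+\ve e_q)^T$ over its edges $pq$. The graph has no triangles, so by (B) every edge is the support of a column in any factorization. Therefore
\[
\m_0(Q)\ge\frac{n^2}9\min\{x,1\}\ge\frac{n^2\log(1+x)}{18n_0}.\qedhere
\]
\end{proof}

\section{The function $\m_0$ under dilation}\label{s:dilation}

By Carath\'eodory's theorem, $\m_0(kQ)\le d$ whenever $k$ is sufficiently divisible. Other values of $k$ can need many more generators, as the next example shows. The device of giving each generator its own prime is taken from the study of sparsity in lattices \cite{AADO}.

\begin{example}\label{e:primes}
Choose $\lfloor n/3\rfloor$ disjoint triples of coordinates. Let $S$ run over the $3^{\lfloor n/3\rfloor}$ sets consisting of one element from each triple, and assign distinct primes $p_S$ to these sets. Put
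\[
d_i=\prod_{S\ni i}p_S,\qquad\ve w_S=\frac1{p_S}\sum_{i\in S}d_i\ve e_i,\qquad Q=\sum_S\ve w_S\ve w_S^T .
\]
Each $\ve w_S$ is a primitive integer vector, because $\gcd(d_i:i\in S)=p_S$.

Let $\ve w$ be a column of a factorization of $kQ$. By (B), it has at most one nonzero entry in each triple. By (A), it vanishes outside the triples, and the sum of $w_i/d_i$ over a triple is the same for all triples. So $\ve w$ is an integer multiple of some $\ve w_S$.

Fix $S$ and $i\in S$. The prime $p_S$ divides the $i$th entry of $\ve w_{S'}$ exactly when $S'\ne S$. Hence $p_S\nmid Q_{ii}$, and a factorization of $kQ$ that avoids the multiples of $\ve w_S$ can exist only if $p_S\mid k$. Thus $\m_0(kQ)\ge3^{\lfloor n/3\rfloor}$ for every $k$ coprime to $\prod_Sp_S$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{t:dilation}]
Example~\ref{e:primes} gives the lower bound. For the upper bound, fix a nonzero $Q\in\sg(X_n)$. Let $V$ be the set of all columns of all factorizations of positive integer multiples of $Q$, and let $E$ be the rational span of $\{\ve v\ve v^T:\ve v\in V\}$. Factorizations can be concatenated, so every finite multiset of vectors of $V$ is part of a factorization of some multiple of $Q$.

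First, every nonzero $\ve w\in\Z^n_{\ge0}$ with $\ve w\ve w^T\in E$ belongs to $V$. Indeed, clearing denominators gives $j\,\ve w\ve w^T+P=P'$, where $j\ge1$ and $P,P'$ are sums of matrices $\ve v\ve v^T$ with $\ve v\in V$. We may substitute the left side for $P'$ in a factorization of a multiple of $Q$.

Next, let $S=\supp(\ve u)$, $\ve u\in V$, be maximal among the supports of vectors of $V$. Let $\ve v,\ve v'\in V$ have their supports in $S$. For a large integer $K$ the vectors $K\ve u\pm\ve v$ are nonnegative with support $S$, and
\[
(K\ve u+\ve v)(K\ve u+\ve v)^T+(K\ve u-\ve v)(K\ve u-\ve v)^T=2K^2\ve u\ve u^T+2\ve v\ve v^T .
\]
So $K\ve u+\ve v\in V$, and hence $\ve u\ve v^T+\ve v\ve u^T\in E$. Applying this to the pairs $(\ve u,\ve v')$ and $(K\ve u+\ve v,\ve v')$ gives $\ve v\ve v'^T+\ve v'\ve v^T\in E$. Consequently $\ve w\ve w^T\in E$ for every $\ve w$ in the rational span $W_S$ of the vectors of $V$ supported in $S$.

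The lattice $W_S\cap\Z^n$ has a basis of nonnegative vectors $\ve b_i$. To obtain one, extend the primitive vector on the ray of $\ve u$ to a basis, and add large multiples of it to the other basis vectors. The vectors $\ve b_i$ and $\ve b_i+\ve b_j$ with $i<j$ lie in $V$, and there are at most $d$ of them. Their rank-one matrices generate a group that contains $\ve w\ve w^T$ for all $\ve w\in W_S\cap\Z^n$.

Let $Y$ be the set of these vectors, taken over all maximal $S$. By Sperner's theorem, $|Y|\le d\binom n{\lfloor n/2\rfloor}$. Every vector of $V$ lies in some $W_S$, so $Q=\sum_{\ve y\in Y}z_{\ve y}\ve y\ve y^T$ with $z_{\ve y}\in\Z$. Also, some positive multiple of $Q$ equals $\sum_{\ve y\in Y}\ve y\ve y^T$ plus an element of $\sg(X_n)$. We apply Carath\'eodory's theorem to that element and clear denominators. This yields positive integers $k_0,k_1$ with
\[
k_0Q=k_1\sum_{\ve y\in Y}\ve y\ve y^T+R,\qquad R\in\sg(X_n),\quad\m_0(R)\le d .
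\]
If $k=jk_0+j'$ with $0\le j'<k_0$, then $kQ=\sum_{\ve y\in Y}(jk_1+j'z_{\ve y})\ve y\ve y^T+jR$. For large $k$ all coefficients are nonnegative, so $\m_0(kQ)\le|Y|+d$.
\end{proof}

\section{Hardness of factorization in fixed order}\label{s:hard}

By \eqref{eq:ADOO}, a feasible system \eqref{eq:main} has a solution of polynomial support. Its coefficients and the entries of its vectors are at most $\|Q\|_\infty$, so the problem in Theorem~\ref{t:hard} is in NP. Since we may pad with zeros, it remains to prove hardness for $n=8$ and $n=3$. Both reductions start from the NP-complete problem \textsc{Partition}: given positive integers $a_1,\dots,a_m$, are there signs $\sigma_j=\pm1$ with $\sum\sigma_ja_j=0$?

\subsection{Order eight and quadratic congruences}

The following lemma is the reduction of Manders and Adleman \cite{MA}. We include the proof because we need the modulus to be an odd square.

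\begin{lemma}\label{l:MA}
From $a_1,\dots,a_m$ one can compute in polynomial time an odd integer $M\ge1$ and integers $H\ge1$, $0\le A<M^2$ with the following property. The \textsc{Partition} instance is solvable if and only if $t^2\equiv A\pmod{M^2}$ for some integer $t$ with $|t|\le H$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:MA}]
Put $c_0=1$ and $c_j=3a_j$ for $j\ge1$. The instance is solvable exactly when $\sum_{j=0}^m\sigma_jc_j=\pm1$ for some signs. Let $F$ be the least power of $9$ greater than $1+\sum c_j$. Let $e$ be the least even number with $5^e>4(m+1)F$. Let $p_0,\dots,p_m$ be the first primes greater than $3$, and put $K=\prod p_j^e$.

Choose a positive multiple $\theta_j$ of $K/p_j^e$ with
\[
\theta_j\equiv c_j\pmod F,\qquad p_j\nmid\theta_j,\qquad\theta_j\le2FK/p_j^e .
\]
This is possible because two multiples in this range satisfy the congruence, and $p_j$ does not divide their difference. Then $H=\sum\theta_j<K/2$.

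Since $H\equiv\theta_j\pmod{p_j^e}$, we have $t^2\equiv H^2\pmod K$ if and only if $t\equiv\sum\sigma_j\theta_j\pmod K$ for some signs. For $|t|\le H$ this means $t=\sum\sigma_j\theta_j$. For such $t$, the congruence $t^2\equiv1\pmod F$ says that $\sum\sigma_jc_j\equiv\pm1\pmod F$, that is, $\sum\sigma_jc_j=\pm1$. So we take $M^2=FK$, and choose $A$ congruent to $H^2$ modulo $K$ and to $1$ modulo $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard} (i)]
Let $M,H,A$ be as in Lemma~\ref{l:MA}. Let $\Phi$ be the $8\times5$ integer matrix that sends $(k,x_1,x_2,x_3,y)^T$ to the vector with the entries
\[
k,\qquad x_i,\qquad Hk+y-Mx_i,\qquad Hk-y+M(x_1+x_2+x_3),
\]
where $i=1,2,3$. It maps $\Z^5$ bijectively onto the integer points of its column space. In $\Z^5$ let $\ve f$ and $\ve g$ be the first and last unit vectors. For $S\subset\{1,2,3\}$ let $\ve b_S$ be the vector with $k=0$ and $y=M$ whose part $(x_1,x_2,x_3)$ is the indicator of $S$. Put $R=2H^2+2$ and
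\[
T=2\ve f\ve f^T+2A\,\ve g\ve g^T+R\sum_{S\ne\emptyset}\ve b_S\ve b_S^T,\qquad Q=\Phi T\Phi^T .
\]
By (A), the factorizations of $Q$ correspond to the decompositions $T=\sum\ve w\ve w^T$ with nonzero $\ve w\in\Z^5$ and $\Phi\ve w\ge\ve0$.

Suppose that such a decomposition exists. As $\sum k^2=2$, two of its vectors have $k=1$ and the others have $k=0$. From $\sum kx_i=\sum ky=0$ and nonnegativity, the first two are $\ve f\pm t\ve g$ with $|t|\le H$. The form $x_i(y-Mx_i)$ vanishes at $\ve f$, $\ve g$ and all $\ve b_S$, so its sum over the decomposition is zero. It vanishes at $\ve f\pm t\ve g$ and is nonnegative at the other vectors. Hence it vanishes at all of them.

A vector with $k=0$ has some $x_i>0$, since otherwise $\Phi\ve w\ge\ve0$ forces $y=0$. So it has $y=Mx_i$. The last diagonal entry of $T$ now gives $2t^2\equiv2A\pmod{M^2}$, and we may cancel $2$ because $M$ is odd.

Conversely, suppose that $|t|\le H$ and $2(t^2-A)=jM^2$ with $j\in\Z$. Then $|j|\le R$. Third differences of a quadratic function vanish, so $\sum_S(-1)^{|S|}\ve b_S\ve b_S^T=0$. As $\ve b_\emptyset=M\ve g$, it follows that
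\[
T=(\ve f+t\ve g)(\ve f+t\ve g)^T+(\ve f-t\ve g)(\ve f-t\ve g)^T+\sum_{S\ne\emptyset}\bigl(R+(-1)^{|S|}j\bigr)\ve b_S\ve b_S^T .
\]
All vectors used here have nonnegative images under $\Phi$, so $Q\in\sg(X_8)$.
\end{proof}

\subsection{Order three and Eisenstein primes}

Let $\omega=e^{i\pi/3}$. We need the following weak form of the prime number theorem for narrow sectors.

\begin{thm}[see \cite{Coleman}]\label{t:sector}
There are constants $\kappa,\gamma>0$ with the following property. For all large $Y$, every sector of $\mathbb C$ with apex $0$ and opening angle $\vartheta\ge Y^{-\kappa}$ contains at least $\gamma\vartheta Y/\log Y$ elements $\varpi\in\Z[\omega]$ for which $|\varpi|^2$ is a prime not exceeding $Y$.
\end{thm}

Our reduction is modelled on the folklore proof that it is hard to find a divisor of an integer in a given interval. Arguments of primes take the place of their logarithms.

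\begin{proof}[Proof of Theorem~\ref{t:hard} (ii)]
For positive integers $N$ and $\nu$, consider
\begin{equation}\label{eq:circle}
Q=3\,(1,\nu,\nu)^T(1,\nu,\nu)+2N\,(0,1,-1)^T(0,1,-1).
\end{equation}
By (A), every column of a factorization has the form $(k,\nu k+s,\nu k-s)^T$ with integers $k\ge1$ and $|s|\le\nu k$. Since $\sum k^2=3$, there are three columns, each with $k=1$. So $Q\in\sg(X_3)$ if and only if there are integers $s_1,s_2,s_3$ with
\[
s_1+s_2+s_3=0,\qquad s_1^2+s_2^2+s_3^2=2N,\qquad\max|s_i|\le\nu .
\]
Through $\alpha=s_1+s_2\omega$, the solutions of the two equations correspond to the elements $\alpha\in\Z[\omega]$ of norm $N$. The quantity $\max|s_i|$ does not change when $\alpha$ is conjugated or multiplied by a unit. If $\alpha$ has argument $\phi\in[0,\pi/3]$, then
\[
\max|s_i|=s_1+s_2=\sqrt N\,\psi(\phi),\qquad\psi(\phi)=\cos\phi+\frac{\sin\phi}{\sqrt3}.
\]
Note that $\psi(0)=1$ and $\frac14\le\psi'\le1$ on $[0,0.26]$.

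Given $a_1,\dots,a_m$, put $\eta=1/(100\sum a_j)$. We find $\varpi_1,\dots,\varpi_m\in\Z[\omega]$ of prime norm with
\[
|\arg\varpi_j-25\eta a_j|\le\eta/m,\qquad|\varpi_j|\ge1/\eta .
\]
To do so, apply Theorem~\ref{t:sector} to the sector of opening $\vartheta=\eta/m$ centred at the argument $25\eta a_j$, with $Y$ a large fixed power of $m/\eta$. Choose an integer $0\le p\le\sqrt Y$ at random. Then choose $q$ at random from an interval of length $O(\vartheta\sqrt Y)$ that contains all $q$ for which $p+q\omega$ is in the sector. The element $p+q\omega$ is suitable with probability $\Omega(1/\log Y)$. Primality can be tested in polynomial time, and the arguments are needed only to within $\vartheta/4$. So the search makes no errors and takes expected polynomial time.

Now let $N=\prod|\varpi_j|^2$ and $\nu=\lceil(1+\eta)\sqrt N\,\rceil$. Since $\eta\sqrt N\ge1$, we have $\nu<(1+6\eta)\sqrt N$. By unique factorization, the elements of norm $N$ are, up to units, the products with one factor from each pair $\varpi_j,\bar\varpi_j$. Their arguments are $\phi=\sum\sigma_j\arg\varpi_j$, and $|\phi|\le\frac14+\eta\le0.26$.

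If $\sum\sigma_ja_j=0$, then $|\phi|\le\eta$, and so $\max|s_i|\le(1+\eta)\sqrt N\le\nu$. Otherwise $|\phi|\ge24\eta$, and so $\max|s_i|\ge(1+6\eta)\sqrt N>\nu$. Therefore the matrix \eqref{eq:circle} lies in $\sg(X_3)$ if and only if the \textsc{Partition} instance is solvable.
\end{proof}

\begin{remark}
We do not know a deterministic reduction for $3\le n\le7$. We have also not determined the constant in Theorem~\ref{t:main} when $n$ is fixed and $U\to\infty$, or the base of the exponential in Theorem~\ref{t:dilation}.
\end{remark}

\end{document}
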